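\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\RLCT}{{\rm RLCT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Polynomial Ideals for Learning Coefficients\\ at Arbitrary True Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin showed that the learning coefficient of a discrete model is half the real log canonical threshold of a fiber ideal, provided that the true distribution lies in the model and has no zero entries. We remove both hypotheses, and expand the log marginal likelihood down to a term which converges in law. The learning coefficient may now be random, with finitely many values. It is the threshold of a one-parameter family of ideals, generated by one cubic in the model probabilities and the fourth power of a fiber ideal. The fourth power is optimal. For all distributions in the model, and almost all outside it, a single ideal with a linear form and a second power suffices. The proof uses a quadrature rule which has small relative error on all data sets at once.\\
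\noindent {\bf Keywords:} marginal likelihood, learning coefficient, real log canonical threshold, misspecified model, subanalytic geometry
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Bayesian model selection compares marginal likelihood integrals. For singular models, Watanabe \cite{W} expressed the asymptotics of these integrals through the singularities of the Kullback-Leibler function. Lin \cite{Lin} replaced this transcendental function by an ideal, which is polynomial whenever the parametrization is. His reduction remains the starting point for exact computations, such as the recent ones for factor analysis and principal component analysis \cite{DG,DMW}. It requires a true distribution that belongs to the model and gives positive probability to every state. In practice, models are often misspecified and some cells of a table never occur. The aim of this paper is to find the ideal which governs the integral without either assumption.

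Let $\Omega\subset\R^d$ be compact and semianalytic, and let $p:\Omega\to\Delta_{k-1}$ be a real analytic map to the probability simplex. The prior is $d\mu=|\varphi|\,d\omega$, where $\varphi=\varphi_a\varphi_s$ with $\varphi_a$ real analytic and $\varphi_s$ smooth and positive. After discarding a $\mu$-null set, we assume that $\Omega$ is the support of $\mu$. A sample of size $N$ from $q\in\Delta_{k-1}$ has counts $u\in\N^k$, relative frequencies $U=u/N$ and marginal likelihood
$$
Z(u)=\int_\Omega p(\omega)^u\,d\mu,\qquad p^u=p_1^{u_1}\cdots p_k^{u_k}.
$$
For an ideal $J=\langle f_1,\ldots,f_r\rangle$ of analytic functions, put $\|J\|=(\sum f_i^2)^{1/2}$. The \emph{real log canonical threshold} $\RLCT_\Omega(J;\varphi)$ is the pair formed by the smallest pole of $\zeta(z)=\int_\Omega\|J\|^{-z}d\mu$ and its multiplicity.

\begin{thm}[Watanabe {\cite[\S6]{W}}, Lin {\cite[Theorem 1.2]{Lin}}]
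\label{thm:Lin}
If $q\in p(\Omega)$ and $q>0$, then
$$
\log Z(u)=N\sum_i U_i\log q_i-\lambda\log N+(\theta-1)\log\log N+O_p(1),
$$
where $(2\lambda,\theta)=\RLCT_\Omega(\langle p-q\rangle;\varphi_a)$.
\end{thm}

Outside the model, Watanabe \cite{W2} obtained an expansion of this shape under a \emph{renormalizability} condition, with the threshold of the excess Kullback-Leibler function as coefficient. He also gave an example in which the condition and the usual asymptotics both fail. Nagayasu and Watanabe \cite{NW} allowed finitely many optimal distributions, each satisfying such a condition, and found that the sample chooses among their thresholds. Both papers leave the general case open, and neither describes the coefficient by a polynomial ideal.

Now let $q\in\Delta_{k-1}$ be arbitrary, with support $S$. We suppose only that some distribution in the model is positive on $S$, since otherwise $Z(u)=0$ with probability tending to one. The fluctuation $\xi_N=\sqrt N(U-q)$ lies in
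$$
E=\Big\{\xi\in\R^S:\sum\xi_i=0\Big\}
$$
and converges in law to a nondegenerate Gaussian vector on $E$. For a distribution $U$ with support $S$, let $\hat p(U)$ maximize $\sum_{i\in S}U_i\log p_i$ over the model. Put $x_i=p_i(\omega)/\hat p_i(U)-1$ for $i\in S$, and define
\begin{align*}
I(U)&=\langle x_i:i\in S\rangle,\\
J_2(U)&=\Big\langle\sum_{i\in S}U_ix_i\Big\rangle+I(U)^2,\\
J_4(U)&=\Big\langle\sum_{i\in S}U_i\big(x_i-\tfrac12x_i^2+\tfrac13x_i^3\big)\Big\rangle+I(U)^4.
\end{align*}
All the generators are polynomials in $p_1,\ldots,p_k$.

The frequencies approach $q$ like $q+\sqrt t\,\xi$ with $t=1/N$, so we need thresholds of ideals that move with $t$. Suppose the generators of $J$ are analytic in $(\omega,t^{1/m})$ for $\omega\in\Omega$, small $t\ge0$ and some integer $m\geq 1$. We write $\RLCT_\Omega(J;\varphi)=(\lambda,\theta)$ if, for every sufficiently large constant $R$,
\begin{equation}
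\label{eq:Def}
\mu\{\omega:\|J\|\le Rt\}\asymp t^\lambda|\log t|^{\theta-1}\qquad\mbox{as }t\to0.
\end{equation}
Proposition \ref{prop:Threshold} shows that this extends the usual definition, and that it always reduces to a usual threshold in $d+1$ variables. Here is our main result.

\begin{thm}
\label{thm:Main}
For every $q$ as above, there are an open set $O\subset E$ with null complement and a locally constant map $(\lambda,\theta):O\to\Q_{\ge0}\times\Z_{>0}$, taking finitely many values, with the following properties.
\begin{enumerate}
\item[a.] With $(\lambda,\theta)$ extended arbitrarily to $E$, we have
$$
\log Z(u)=\log\max_{\Omega}p^u-\lambda(\xi_N)\log N+(\theta(\xi_N)-1)\log\log N+\eta_N,
$$
where $(\xi_N,\eta_N)$ converges in law in $E\times\R$.
\item[b.] For almost every $\xi\in O$, the numbers $\hat p_i(q+\sqrt t\,\xi)$, $i\in S$, are unique for small $t>0$ and are convergent Puiseux series in $t$, and
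$$
(\lambda(\xi),\theta(\xi))=\RLCT_\Omega\big(J_4(q+\sqrt t\,\xi);\varphi_a\big).
$$
\item[c.] For every $q$ in the model, and for almost every $q$ with any given support, the map is constant and
$$
(\lambda,\theta)=\RLCT_\Omega(J_2(q);\varphi_a).
$$
\end{enumerate}
\end{thm}

If $q$ is in the model, then $\hat p(q)=q$ and
$$
J_2(q)=\Big\langle\sum_{i\notin S}p_i\Big\rangle+\langle p_i-q_i:i\in S\rangle^2 .
$$
For $q>0$ this is $\langle p-q\rangle^2$. Squaring an ideal halves its threshold, so we recover Lin's formula.

The point of part (b) is that a fixed degree suffices. The excess Kullback-Leibler function of a misspecified model can vanish to arbitrarily high order along the model, and the optimal distributions can form a continuum. Even so, sampling noise produces a curvature of order at least $N^{-1/2}$, which makes the terms of degree four and higher harmless. In Section \ref{sec:Examples} we show that $I^4$ cannot be replaced by $I^3$, and that the learning coefficient need not be the threshold of the excess Kullback-Leibler function at $q$. Corollary \ref{cor:Exp} extends parts (a) and (b) to submodels of exponential families, including Gaussian latent variable models.

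The asymptotics in Theorem \ref{thm:Main} come from our second result, which involves no true distribution and no limit. A \emph{weight} is a function $a\prod_{l=1}^m\log b_l$, where $m\le d$ and the functions $a>0$ and $b_l\ge2$ are globally subanalytic.

\begin{thm}
\label{thm:AllData}
For every $\eps>0$, there are finitely many globally subanalytic sets $A_j\subset\R^k$ and maps $\omega_j:A_j\to\Omega$, and weights $w_j$ on $A_j$, such that
$$
e^{-\eps}Z(u)\le\sum_{j:\,u\in A_j}w_j(u)\,p(\omega_j(u))^u\le e^{\eps}Z(u)\qquad\mbox{for all }u\in\N^k.
$$
If $\Omega$, $p$ and $\varphi_a$ are semialgebraic, then the $A_j$, the $\omega_j$ and the functions $a,b_l$ in the weights can be taken semialgebraic.
\end{thm}

Thus one finite formula serves all tables, however sparse and however far from the model. In principle it avoids the dependence on an unknown true distribution discussed by Drton and Plummer \cite{DP}, although we give no bound on the number of terms. Its proof in Section \ref{sec:Quad} integrates one variable at a time by a preparation theorem. This method is due to Comte, Lion and Rolin \cite{CLR} and Cluckers and Miller \cite{CM}, and was applied to parametric powers in \cite{CCRS}. Those papers give exact formulas, whose terms may cancel. We give up exactness to obtain positive terms and uniformity in the exponents. Theorem \ref{thm:Main} is proved in Section \ref{sec:RLCT}.

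We close with some notation. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. \emph{Subanalytic} always means globally subanalytic. In a Euclidean space, ``almost every'' refers to Lebesgue measure, which is a point mass in dimension zero.

\section{Preparation and Quadrature}
\label{sec:Quad}

This section recalls the preparation theorem and draws two consequences from it. We then construct quadrature rules for a class of integrands that is preserved when one variable is summed out.

Throughout the section, \emph{definable} means either semialgebraic or subanalytic, the choice being fixed. We use cell decomposition, monotonicity and definable choice freely \cite{D,DM}. A subanalytic function of one variable has a convergent Puiseux expansion at $0$ and at $\infty$. In particular, near $\infty$ it is either zero or asymptotic to a multiple of a rational power. We also use the o-minimality of $\R_{\rm an,exp}$ \cite{DM}: in a family of subsets of $\R$ defined by subanalytic functions, $\exp$ and $\log$, the number of connected components is bounded.

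The next theorem goes back to Parusi\'nski \cite{P} and Lion and Rolin \cite{LR}. The version covering both of our settings is due to van den Dries and Speissegger \cite{DS}.

\begin{thm}[Preparation]
\label{thm:Prep}
Let $h_1,\ldots,h_l$ be definable functions on a definable set $X\subset\R^n\times\R$, and let $\eps>0$. Then $X$ has a finite definable partition such that on each piece
$$
h_i(x,y)=\alpha_i(x)\,|y-y_0(x)|^{r_i}\,V_i(x,y),\qquad |V_i-1|<\eps,\qquad y\ne y_0(x),
$$
where $r_i\in\Q$ and the functions $y_0,\alpha_i,V_i$ are definable.
\end{thm}

\begin{lem}
\label{lem:Generic}
Let $E$ be a Euclidean space and $h$ a subanalytic function on $E\times[1,\infty)$. There is an open subanalytic set $O\subset E$ with null complement such that, on each component of $O$, one of the following holds.
\begin{enumerate}
\item[i.] Every point has a neighborhood on which $h(\cdot,N)=0$ for all large $N$.
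\item[ii.] There are an exponent $r\in\Q$ and a nowhere zero subanalytic function $\gamma$ such that, for almost every $\xi$, we have $N^{-r}h(\xi',N)\to\gamma(\xi)$ as $(\xi',N)\to(\xi,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $n\ge2$, prepare $h$ in the variable $N$ with $\eps=1/n$ and refine the partition into cells. This gives a finite disjoint union $O_n$ of open cells, with null complement, on each of which
$$
h=\alpha(\xi)|N-y_0(\xi)|^rV\quad\mbox{for }N>N_0(\xi).
$$
We may assume that $\alpha,y_0,N_0$ are continuous and that $\alpha$ has constant sign. Put $O=O_2$. Where $\alpha=0$ we have (i). Elsewhere $\gamma(\xi)=\lim_NN^{-r}h(\xi,N)$ exists by monotonicity, and it is nonzero and subanalytic. If $\xi\in\bigcap_nO_n$, all the preparations have the same exponent at $\xi$. The $n$-th one puts every limit point of $N^{-r}h(\xi',N)$ within a factor $(n+1)/(n-1)$ of $\gamma(\xi)$. This proves (ii).
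\end{proof}

\begin{lem}
\label{lem:Osc}
Let $\psi(x,y)$ be subanalytic on a set whose fibers over $x$ are open intervals in $(0,\infty)$. If $\psi$ is $C^1$ in $y$ and $y\,\partial_y\psi$ is bounded, then the oscillation of $\psi$ on the fibers is uniformly bounded.
\end{lem}
\begin{proof}
The supremum of $|\psi(x,y)-\psi(x,y')|$ over all $x,y,y'$ with $1\le y'/y\le L$ is a nondecreasing subanalytic function of $L$. It is at most $C\log L$, so it cannot grow like a positive power of $L$. Hence it is bounded.
\end{proof}

Let $u$ denote the first $k$ coordinates of $x\in\R^n$, where $k=0$ is allowed. A \emph{term} on $\R^n\times\R^d$ is a function which vanishes off a definable set $X$ and is given on $X$ by
$$
T=e^f\,g_1^{u_1}\cdots g_k^{u_k}\,a\prod_{l=1}^m\log b_l,
$$
with $f$, $g_i>0$, $a>0$ and $b_l\ge2$ definable. In the next theorem, weights are built from definable functions.

\begin{thm}
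\label{thm:Quad}
Given a term $T$ and $\eps>0$, there are finitely many definable sets $A_j\subset\R^n$, definable maps $\omega_j:A_j\to\R^d$ with graphs in $X$, and weights $w_j$ on $A_j$, such that
$$
e^{-\eps}\int T(x,\omega)\,d\omega\le\sum_{j:\,x\in A_j}w_j(x)\,T(x,\omega_j(x))\le e^{\eps}\int T(x,\omega)\,d\omega
$$
whenever $u\in\Z^k$ and the integral is finite.
\end{thm}
\begin{proof}
It is enough to treat $d=1$. Indeed, if the integral is finite, then the integral over the last variable is finite for almost all values of the others. The case $d=1$ replaces it by a finite sum of terms in the remaining variables, each with at most one new logarithm, and we continue by induction. So let $d=1$ and write $y$ for $\omega$. We may partition $X$ into finitely many definable pieces and treat them separately. We may also discard pieces whose fibers are finite or give a divergent integral. All constants below are independent of $x$.

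\medskip
\noindent\textbf{Step 1: Normal form.}
Put $H=f+\sum u_i\log g_i$. By cell decomposition we may assume that $f$ and the $g_i$ are $C^1$ in $y$. The derivative $\partial_yH$ is definable, although $H$ need not be. Prepare $\partial_yH$, $a$, the $g_i$ and the $b_l$ together, decompose into cells, and replace $y$ by $\pm(y-y_0(x))$. The fibers are now intervals $(y_-(x),y_+(x))\subset(0,\infty)$, on which
$$
g_i=\gamma_i(x)y^{r_i}V_i,\quad a\asymp\alpha(x)y^{r_0},\quad b_l=\beta_l(x)y^{\rho_l}W_l,\quad y\,\partial_yH=\gamma_0(x)y^\rho V_0,
$$
with all $V_i,W_l$ in $[\frac12,2]$. We use the coordinate $s=\log y$, which ranges over $\cI=(s_-,s_+)$, and a prime for $d/ds$. The integral is $\int_\cI G\,ds$ with $G=yT$.

Let $P=\prod\log b_l$. The affine function $\log(2\beta_l)+\rho_ls$ lies between $\log b_l$ and $3\log b_l$. So $P$ is comparable to a product of affine functions which have fixed slopes and are at least $\log2$ on $\cI$. With $\kappa=|r_0+1|+1$, it follows that for $s_1,s_2\in\cI$,
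\begin{align}
P(s_1)&\le C(1+|s_1-s_2|)^mP(s_2),\label{eq:P}\\
G(s_1)&\le Ce^{H(s_1)-H(s_2)+\kappa|s_1-s_2|}G(s_2).\label{eq:G}
\end{align}
Moreover, if $\cI$ is bounded, then $P\ge c\sup_\cI P$ on the middle third of $\cI$.

\medskip
\noindent\textbf{Step 2: A window carrying most of the mass.}
After a further partition, we find for every $\delta>0$ a constant $C_\delta$ and a bounded interval $\cJ=(\log z_-,\log z_+)\subset\cI$, with $z_\pm(x)$ definable, such that
\begin{equation}
\label{eq:Window}
\int_{\cI\setminus\cJ}G\le\delta\int_\cI G,\qquad|\cJ|\sup_\cJ G\le C_\delta\int_\cI G.
\end{equation}
Put $\sigma=|\gamma_0|y^\rho$, so that $\sigma/2\le|H'|\le2\sigma$, and put $B=4(\kappa+1)$. Split the piece by the sign of $\gamma_0$ and by whether $\sigma>B$. The fibers remain intervals, and we drop their endpoints.

\emph{Case 1: $\sigma>B$.} We assume $H'<0$, since the other sign is symmetric under $s\mapsto-s$. If $s_-=-\infty$, the integral diverges by (\ref{eq:G}). Otherwise let
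$$
\sigma_0=|\gamma_0|y_-^\rho\ge B,\qquad h_0=\min\{|\cI|,\log(1+1/\sigma_0)\},\qquad G_0=\limsup_{s\downarrow s_-}G(s).
$$
Within distance $1$ of $s_-$ we have $\sigma\asymp\sigma_0$. So (\ref{eq:G}) gives $0<G_0<\infty$ and $G\asymp G_0$ on $(s_-,s_-+h_0)$, whence $\int_\cI G\ge cG_0h_0$. Since $-H'\ge B/4+\sigma/4$, it also gives
$$
G(s_-+h)\le CG_0\,e^{-h-c\sigma_0\min\{h,1\}}\le CG_0\min\{1,(\sigma_0h)^{-2}\}.
$$
For a large integer $L$, take $z_-=y_-$ and $z_+=\min\{y_+,y_-(1+1/\sigma_0)^L\}$. Then $|\cJ|\le Lh_0$, which gives the second part of (\ref{eq:Window}). If $\cJ\ne\cI$, then $|\cJ|=Lh_0$ and $h_0\asymp1/\sigma_0$, so the integral over $\cI\setminus\cJ$ is at most $CG_0h_0/L$. This gives the first part.

\emph{Case 2: $\sigma\le B$.} Here $|H'|\le2B$. Write
$$
H=\nu s+\psi+\sum u_i\log\gamma_i,\qquad \nu=\sum_{i=1}^k r_iu_i,\qquad\psi=f+\sum u_i\log V_i.
$$
The function $\psi$ is subanalytic, because the $V_i$ stay in $[\frac12,2]$.

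Where $|\nu|\ge4B$, we have $-\frac32\le\psi'/\nu\le-\frac12$. Lemma \ref{lem:Osc}, applied to $\psi/\nu$, shows that $|\cI|\le C$. Then $G$ varies by a bounded factor on $\cI$, and we take $\cJ=\cI$.

Where $|\nu|<4B$, we have $|\psi'|\le6B$, so $\psi$ has bounded oscillation by the same lemma. Integer vectors $u$ give only finitely many such values of $\nu$, so we may assume that $\nu$ is constant. Thus
$$
G\asymp\Gamma(x)\,e^{\nu_0s}P(s),\qquad \nu_0=\nu+r_0+1,
$$
for some positive function $\Gamma$. If $\nu_0=0$, the integral converges only when $\cI$ is bounded. Then $\cJ=\cI$ works, by the estimate on the middle third. If $\nu_0<0$, it converges only when $s_-$ is finite. With $G_0$ as before, (\ref{eq:P}) gives $G(s_-+h)\le CG_0e^{\nu_0h}(1+h)^m$, and $G(s_-+h)\asymp G_0$ for $h\le1$. So $z_-=y_-$ and $z_+=\min\{y_+,Ly_-\}$ satisfy (\ref{eq:Window}) for large $L$. The case $\nu_0>0$ is symmetric.

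\medskip
\noindent\textbf{Step 3: Riemann sums.}
By o-minimality, each superlevel set of $G$ in $\cJ$ has at most $n_0$ components, with $n_0$ independent of $x$ and of the level. (Uniform finiteness is used similarly for oscillatory integrals in \cite{BGZZ}.) The midpoint rule on $\cJ$ with $M$ nodes therefore measures each such set with error at most $n_0|\cJ|/M$. Integrating over the levels and using (\ref{eq:Window}), we see that it computes $\int_\cI G$ with relative error at most $\delta+n_0C_\delta/M$. In the variable $y$, with $z=z_+/z_-$, this rule is
$$
\sum_{j=1}^M\frac{y_j\log z}{M}\,T(x,y_j),\qquad y_j=z_-\,z^{(2j-1)/(2M)}.
$$
The nodes are definable, and the weights have the required form where $z\ge2$. Where $1<z<2$, we replace $\log z$ by the definable function $M(z^{1/M}-1)$, which changes it by a factor of at most $2^{1/M}$. Choosing $\delta$ small and then $M$ large completes the proof.
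\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:AllData}]
By the Weierstrass approximation theorem, we may replace $\varphi_s$ by a polynomial at the cost of a factor $e^{\pm\eps/2}$. Let $X$ be the set of $(u,\omega)\in\R^k\times\Omega$ such that $\varphi(\omega)\ne0$, and $p_i(\omega)>0$ whenever $u_i\ne0$. Put $g_i=p_i$ where $p_i>0$ and $g_i=1$ elsewhere. For $u\in\N^k$, the integrand $p^u|\varphi|$ is the term equal to $g^u|\varphi|$ on $X$. Now apply Theorem \ref{thm:Quad} with $\eps/2$.
\end{proof}

\section{Thresholds and Learning Coefficients}
\label{sec:RLCT}

We first compare definition (\ref{eq:Def}) with the usual one. Next we prove two facts about log likelihoods which depend affinely on the data: an asymptotic formula and a lower bound on the curvature. Together they give Theorem \ref{thm:Main}.

\begin{prop}
\label{prop:Threshold}
Suppose that $J$ satisfies (\ref{eq:Def}).
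\begin{enumerate}
\item[a.] The pair $(\lambda,\theta)$ is unchanged if we choose other generators, perturb the generators by $O(t)$, or replace $\varphi$ by $\varphi_a$.
\item[b.] If $J$ does not depend on $t$ and $\lambda>0$, then $\lambda$ is the smallest pole of $\zeta(z)$ and $\theta$ is its multiplicity.
\item[c.] Put $t=s^m$ and $\Omega_R=\{(\omega,s)\in\Omega\times[0,s_0]:\|J\|^2\le R^2s^{2m}\}$, with $s_0$ small. For large $R$, the usual threshold $\RLCT_{\Omega_R}(\langle s\rangle;\varphi)$ is $(m\lambda+1,\theta)$.
\end{enumerate}
\end{prop}
\begin{proof}
The first two changes in (a) are absorbed by changing $R$, and the third multiplies volumes by a bounded factor. The zeta functions in (b) and (c) are meromorphic \cite[Corollary 2.6]{Lin}. For $z>0$ they equal
$$
z\int_0^\infty t^{-z-1}\mu\{\|J\|\le t\}\,dt\qquad\mbox{and}\qquad\int_0^{s_0}s^{-z}\mu\{\|J\|\le Rs^m\}\,ds,
$$
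as long as these converge. Put $z_0=\lambda$ in the first case and $z_0=m\lambda+1$ in the second. By (\ref{eq:Def}), the integral converges for $0<z<z_0$ and is comparable to $(z_0-z)^{-\theta}$ as $z\uparrow z_0$.
\end{proof}

For a constant ideal, $\lambda=0$ occurs only when $J$ vanishes on a set of positive measure, and then $\theta=1$. By (a), the Puiseux series of $1/\hat p_i$ in Theorem \ref{thm:Main}(b) may be truncated at order $t$. For a polynomial model on a semialgebraic parameter space, the generators then become polynomials in $(\omega,s)$ and the set $\Omega_R$ is semialgebraic.

For the next two propositions, let $E$ be any Euclidean space, and let $\beta_0:\Omega\to\R$ and $\beta:\Omega\to E$ be Lipschitz and subanalytic. For $v\in E$ put
$$
\ell_v=\beta_0+v\cdot\beta,\qquad K_v=\max_\Omega\ell_v-\ell_v.
$$
Choose a maximizer $\hat\omega(v)$ of $\ell_v$ subanalytically, and let $\hat\beta(v)=\beta(\hat\omega(v))$. For $\xi\in E$ and real $N\ge1$, define
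$$
D(\xi,N,\omega)=NK_{\xi/\sqrt N}(\omega),\qquad Y(\xi,N)=\int_\Omega e^{-D}\,d\mu.
$$
The function $D$ is nonnegative and subanalytic.

\begin{prop}
\label{prop:Asymp}
There are an open subanalytic set $O\subset E$ with null complement and a locally constant map $(\lambda,\theta):O\to\Q_{\ge0}\times\Z_{>0}$ such that the following hold for almost every $\xi\in O$.
\begin{enumerate}
\item[a.] As $(\xi',N)\to(\xi,\infty)$, the function $Y(\xi',N)\,N^{\lambda(\xi)}(\log N)^{1-\theta(\xi)}$ has a finite positive limit.
\item[b.] For every sufficiently large $R$, as $N\to\infty$,
$$
\mu\{\omega:D(\xi,N,\omega)\le R\}\asymp N^{-\lambda(\xi)}(\log N)^{\theta(\xi)-1}.
$$
\end{enumerate}
\end{prop}
\begin{proof}
We start with a crude lower bound. The function
$$
b(\omega)=\min\{{\rm dist}(\omega,\R^d\setminus\Omega),|\varphi_a(\omega)|\}
$$
is positive on a dense subset of $\Omega$, because $\mu$ has full support. Hence
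$$
\inf_{\omega\in\Omega}\ \max\{b(\omega'):\omega'\in\Omega,\ |\omega'-\omega|\le\rho/2\}
$$
is positive for $\rho>0$, by compactness. It is subanalytic in $\rho$, so it is at least $\rho^r$ for some $r\ge1$ and all small $\rho$. Every ball of radius $\rho$ centered in $\Omega$ thus contains a ball of radius $c\rho^r$ which lies in $\Omega$ and on which $|\varphi_a|\ge\rho^r/2$. For bounded $\xi$, the function $D$ is bounded on the ball of radius $1/N$ about a maximizer. Therefore
\begin{equation}
\label{eq:Crude}
cN^{-C}\le Y(\xi,N)\le\mu(\Omega)
\end{equation}
for large $N$, locally uniformly in $\xi$.

Approximate $\varphi_s$ by a polynomial and apply Theorem \ref{thm:Quad} with $k=0$ and $x=(\xi,N)$. Then $Y$ is within a factor $e^{\pm\eps}$ of a finite sum
$$
F_\eps=\sum_je^{-D_j}a_j\prod_l\log b_{jl}
$$
with $D_j\ge0$, $a_j\ge0$ and $b_{jl}\ge2$ subanalytic. Here $D_j$ is the value of $D$ at the $j$-th node, and off $A_j$ we put $a_j=D_j=0$ and $b_{jl}=2$. Apply Lemma \ref{lem:Generic} to all these functions, and let $O_\eps$ be the intersection of the resulting open sets.

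Fix a component of $O_\eps$. Call a summand \emph{negligible} if $a_j$ is eventually zero or $D_j$ has a positive exponent. For almost every $\xi$, as $(\xi',N)\to(\xi,\infty)$, a negligible summand decays faster than every power of $N$. In any other summand, $D_j$ tends to a finite limit $d_j(\xi)$. Each $\log b_{jl}$ either tends to a positive limit or is asymptotic to a positive rational multiple of $\log N$. So the summand is asymptotic to
\begin{equation}
\label{eq:Summand}
e^{-d_j(\xi)}c_j(\xi)\,N^{-\lambda_j}(\log N)^{\theta_j-1}.
\end{equation}
Here $(\lambda_j,\theta_j)\in\Q\times\Z_{>0}$ is constant on the component, and $c_j>0$ is a product of a subanalytic function and logarithms of subanalytic functions. By (\ref{eq:Crude}), not all summands are negligible. As there is no cancellation,
$$
F_\eps(\xi',N)\sim C_\eps(\xi)\,N^{-\lambda_\eps}(\log N)^{\theta_\eps-1},
$$
with $C_\eps(\xi)>0$ and $\lambda_\eps\ge0$, and with $(\lambda_\eps,\theta_\eps)$ locally constant on $O_\eps$.

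Define $O$ and $(\lambda,\theta)$ by taking $\eps=1$. Almost every $\xi$ satisfies the last formula for all $\eps=1,\frac12,\frac13,\ldots$ at once. The ratios $F_\eps/F_1$ are bounded above and below, so the exponents do not depend on $\eps$. All limit points of the function in (a) therefore lie within a factor $e^{\pm\eps}$ of $C_\eps(\xi)$. Letting $\eps\to0$ proves (a).

For (b), fix such a $\xi$ and let $Y_R(N)=\int_{D>R}e^{-D}d\mu$. Repeat the analysis of the summands for this integral, with $\eps=1$ and with the parameter $R$ in place of $\xi$. For almost every $R$ in some half-line $(R_0,\infty)$, each summand is negligible or behaves as in (\ref{eq:Summand}), with exponents independent of $R$. Since $Y_R\le Y$, we have $N^{-\lambda_j}(\log N)^{\theta_j-1}=O(Y)$. Since the nodes lie in $\{D>R\}$, we have $d_j(R)\ge R$, while $c_j(R)$ grows at most polynomially. So for some $R$, and hence for all larger $R$, we have $Y_R\le Y/2$ for large $N$. Then $Y/2\le\mu\{D\le R\}\le e^RY$, and (b) follows from (a).
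\end{proof}

The next result bounds the curvature. Its first part is a form of the known generic quadratic growth in tame optimization; compare \cite{BDL}. The second part controls the constant as $v$ approaches a point which need not be generic.

\begin{prop}
\label{prop:Growth}
The following inequalities hold on all of $\Omega$.
\begin{enumerate}
\item[a.] For almost every $v\in E$, there is $c>0$ with $K_v\ge c\,|\beta-\hat\beta(v)|^2$.
\item[b.] For almost every $\xi\in E$, there is $c>0$ with $K_{\tau\xi}\ge c\,\tau\,|\beta-\hat\beta(\tau\xi)|^2$ for all small $\tau>0$.
\end{enumerate}
\end{prop}
\begin{proof}
For $v,h\in E$ and $\tau>0$, we have
$$
\ell_v(\omega)+\tau h\cdot\beta(\omega)\le\ell_{v+\tau h}(\hat\omega(v+\tau h))\le\max_\Omega\ell_v+\tau h\cdot\hat\beta(v+\tau h).
$$
Hence $K_v(\omega)\ge\tau h\cdot(\beta(\omega)-\hat\beta(v+\tau h))$. Suppose that
\begin{equation}
\label{eq:Lip}
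|\hat\beta(v+\tau h)-\hat\beta(v)|\le\Lambda|h|\qquad\mbox{for }|h|\le\rho.
\end{equation}
Choose $\delta>0$ with $\delta\Lambda\le\frac12$ and $\delta\,{\rm diam}\,\beta(\Omega)\le\rho$. Taking $h=\delta(\beta(\omega)-\hat\beta(v))$ gives
$$
K_v(\omega)\ge\tfrac12\delta\tau\,|\beta(\omega)-\hat\beta(v)|^2.
$$
The subanalytic map $\hat\beta$ is $C^1$ near almost every $v$. At such points (\ref{eq:Lip}) holds with $\tau=1$, which proves (a).

For (b), consider the bounded subanalytic map $G(\xi,N)=\hat\beta(\xi/\sqrt N)$. By cell decomposition, almost every $\xi$ is the center of a ball $B$ such that $G$ is $C^1$ on $B\times(N_0,\infty)$ for some $N_0$. Apply Lemma \ref{lem:Generic} to the derivatives $\partial G_i/\partial\xi_j$, extended by zero where they are undefined, and let $\xi$ be outside the exceptional sets. Suppose one of them had exponent $r>0$ at $\xi$. On a fixed smaller ball, it would have constant sign and absolute value at least $cN^r$ for all large $N$. This is impossible, since $G$ is bounded. So, after shrinking $B$ and increasing $N_0$, all these derivatives are bounded on $B\times(N_0,\infty)$. This is (\ref{eq:Lip}) for $\tau=N^{-1/2}$ and $v=\tau\xi$, with $\Lambda$ and $\rho$ independent of $\tau$.
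\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
All indices $i$ range over $S$. We first truncate the logarithm. Let $\mathcal U=\{U\in q+E:U_i>q_i/2\mbox{ for all }i\}$. Choose $\omega_0$ and $C_0$ with $\log p_i(\omega_0)\ge-C_0$ for all $i$, and choose $\delta>0$ with $\frac12q_i\log(2\delta)<-C_0-1$ for all $i$. Put $z_i=\log\max\{p_i,\delta\}$. Let $\beta_0=q\cdot z$, and let $\beta$ be the orthogonal projection of $z$ to $E$. These maps are Lipschitz and subanalytic, and $\ell_v=U\cdot z$ for $U=q+v$.

Let $U\in\mathcal U$. Wherever some $p_i<2\delta$, both $\ell_v$ and $\sum U_i\log p_i$ are less than $-C_0-1$. Elsewhere they are equal. So they have the same maximum and the same maximizers, $\hat p_i(U)\ge2\delta$, and
\begin{equation}
\label{eq:ZY}
Z(u)\big/\max_\Omega p^u=Y(\xi_N,N)+O(e^{-N}).
\end{equation}
Take $O$ and $(\lambda,\theta)$ from Proposition \ref{prop:Asymp}. The map has finitely many values because $O$ has finitely many components.

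\medskip
\noindent\textbf{Part (a).} The remainder $\eta_N$ is a function of $(\xi_N,N)$. By the central limit theorem and the Skorokhod representation, we may assume that $\xi_N$ converges almost surely to a vector $\xi$ with a density on $E$. Almost surely, $\xi$ lies in $O$ and satisfies Proposition \ref{prop:Asymp}(a). For large $N$ we then have $U\in\mathcal U$ and $(\lambda,\theta)(\xi_N)=(\lambda,\theta)(\xi)$. By (\ref{eq:ZY}), $\eta_N$ converges almost surely to the logarithm of the limit in that proposition.

\medskip
\noindent\textbf{Part (b).} For $U=q+v\in\mathcal U$, take $\hat p(U)=p(\hat\omega(v))$ and put
$$
\hat z=z(\hat\omega(v)),\qquad Q=\sum x_i^2,\qquad L=\sum U_i\big(x_i-\tfrac12x_i^2+\tfrac13x_i^3\big).
$$
Then $\|J_4(U)\|\asymp|L|+Q^2$. Off the set $\Omega'=\{p_i\ge\delta\mbox{ for all }i\}$, we have $K_v>1$ and $Q\ge\frac14$. So all small sublevel sets of $K_v$ and of $|L|+Q^2$ lie in $\Omega'$. On $\Omega'$ we have $z_i-\hat z_i=\log(1+x_i)$ with $\delta\le1+x_i\le1/(2\delta)$, and $K_v=-U\cdot(z-\hat z)$. Taylor's theorem gives, uniformly in $U$,
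\begin{equation}
\label{eq:Taylor}
|z-\hat z|^2\asymp Q,\qquad\Big|K_v+\sum U_ix_i\Big|\le CQ,\qquad|K_v+L|\le CQ^2.
\end{equation}
Write $z-\hat z=\beta-\hat\beta(v)+a(1,\ldots,1)$. Taking the inner product with $U$ shows that $|a|\le K_v+|\beta-\hat\beta(v)|$. Since $K_v$ is bounded, we obtain
\begin{equation}
\label{eq:Q}
Q\le C\big(|\beta-\hat\beta(v)|^2+K_v\big)\qquad\mbox{on }\Omega'.
\end{equation}

Now let $v=\sqrt t\,\xi$, where $\xi$ satisfies Propositions \ref{prop:Asymp} and \ref{prop:Growth}(b) and $t$ is small. Then (\ref{eq:Q}) gives $Q\le CK_v/\sqrt t$. In particular, $Q$ vanishes at every maximizer, so the $\hat p_i$ are unique. They are bounded subanalytic functions of $t$, hence convergent Puiseux series. As $\hat p_i\ge2\delta$, the generators of $J_4$ are analytic in $(\omega,t^{1/m})$ for some $m$. By (\ref{eq:Taylor}), on $\Omega'$ we have
\begin{equation}
\label{eq:Key}
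c\,\frac{K_v}{t}\ \le\ \frac{|L|+Q^2}{t}\ \le\ \frac{K_v}{t}+C\Big(\frac{K_v}{t}\Big)^2.
\end{equation}
Thus the set $\{\|J_4\|\le Rt\}$ lies between $\{K_v\le R_1t\}$ and $\{K_v\le R_2t\}$ for small $t$, where $R_1,R_2$ do not depend on $t$ and tend to infinity with $R$. Proposition \ref{prop:Asymp}(b) with $N=1/t$ now gives (\ref{eq:Def}).

\medskip
\noindent\textbf{Part (c).} Consider the following condition on $U$, a form of Watanabe's renormalizability:
\begin{equation}
\label{eq:Stable}
\sum U_i\log\big(\hat p_i(U)/p_i\big)\ge c\,Q\quad\mbox{on }\Omega,\mbox{ for some }c>0.
\end{equation}
It holds for every $U$ in the model, by Pinsker's inequality. It also holds for almost every $U\in\mathcal U$. On $\Omega'$ this follows from Proposition \ref{prop:Growth}(a) and (\ref{eq:Q}), and off $\Omega'$ the left side exceeds $1$ while $Q$ is bounded. Countably many sets of the form $\mathcal U$ cover the distributions with support $S$, so (\ref{eq:Stable}) holds for almost all of them.

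Suppose that it holds at $U=q$. By (\ref{eq:Taylor}) on $\Omega'$, and because both sides are comparable to $1$ off $\Omega'$,
$$
K_0\asymp\Big|\sum q_ix_i\Big|+Q\asymp\|J_2(q)\|\qquad\mbox{on }\Omega.
$$
Likewise $|\beta-\hat\beta(0)|^2\le CK_0$. Therefore
$$
\big|\ell_v-\ell_v(\hat\omega(0))+K_0\big|=\big|v\cdot(\beta-\hat\beta(0))\big|\le\tfrac12K_0+C|v|^2.
$$
It follows that
\begin{equation}
\label{eq:LR}
0\le\max_\Omega\ell_v-\ell_v(\hat\omega(0))\le C|v|^2,
\end{equation}
and then that $|K_v-K_0|\le\frac12K_0+C|v|^2$. Put $v=\sqrt t\,\xi$ and compare sublevel sets as in part (b). This shows that the constant ideal $J_2(q)$ has threshold $(\lambda(\xi),\theta(\xi))$ for almost every $\xi$. By local constancy, the same is true for every $\xi\in O$.
\end{proof}

By (\ref{eq:LR}), in case (c) the term $\log\max p^u$ differs from $N\sum U_i\log\hat p_i(q)$ by $O_p(1)$. So Theorem \ref{thm:Main} contains Theorem \ref{thm:Lin}.

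The argument also applies to continuous data. Consider a model with densities $\exp(T\cdot\beta(\omega)-A(\omega))$ with respect to a fixed measure. Here $T$ is a statistic with values in $E=\R^n$, and $\beta$ and $A$ are analytic on $\Omega$. Let the sample come from any distribution under which $T$ has mean $q$ and finite nonsingular covariance, and let $U$ be the sample mean of $T$. Define $K_v$ and $\hat\beta(v)$ as above, with $\beta_0=q\cdot\beta-A$.

\begin{cor}
\label{cor:Exp}
Parts (a) and (b) of Theorem \ref{thm:Main} hold for this model, with the maximized likelihood in place of $\max p^u$, with $\hat\beta$ in place of $\hat p$, and with
$$
J_4(q+v)=\langle K_v\rangle+\langle\beta-\hat\beta(v)\rangle^4.
$$
\end{cor}
\begin{proof}
The marginal likelihood divided by the maximized likelihood is exactly $Y(\xi_N,N)$, so part (a) follows as before. With $L=-K_v$ and $Q=|\beta-\hat\beta(v)|^2$, Proposition \ref{prop:Growth}(b) gives $Q\le CK_v/\sqrt t$. This gives the uniqueness of $\hat\beta$ and (\ref{eq:Key}), and hence part (b).
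\end{proof}

For a centered Gaussian model with positive definite covariance $\Sigma(\omega)$, we have $|\beta-\hat\beta|\asymp|\Sigma-\hat\Sigma|$. Up to a bounded factor in $\|J_4\|$, we may therefore use $\langle\Sigma-\hat\Sigma\rangle^4$ and replace $K_v$ by its cubic Taylor polynomial in $\Sigma-\hat\Sigma$. The resulting ideal is polynomial whenever $\Sigma$ is.

\section{Applications to Statistical Models}
\label{sec:Examples}

We end with three models, each with the uniform prior. The first two have true distributions with empty cells. The third is misspecified, and shows that Theorem \ref{thm:Main}(b) is sharp.

\begin{example}
Let $p=(\omega_1\omega_2,1-\omega_1\omega_2)$ on $[0,1]^2$. At $q=(0,1)$ we have $J_2=\langle\omega_1\omega_2\rangle$, with threshold $(1,2)$. At $q=(1,0)$ we have $J_2=\langle1-\omega_1\omega_2\rangle$, with threshold $(2,1)$. At every other $q$ the threshold is $(\frac12,1)$. These values agree with the exact formula
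$$
Z(u)=\int_0^1y^{u_1}(1-y)^{u_2}\log\frac1y\,dy=\frac{u_1!\,u_2!}{(N+1)!}\sum_{j=u_1+1}^{N+1}\frac1j.
$$
The last sum is comparable to $\log\frac{N+2}{u_1+1}$ for all $u$. It shows how a logarithmic weight in Theorem \ref{thm:AllData} passes from multiplicity one to multiplicity two. \qed
\end{example}

\begin{example}
Consider the mixture $p_{ij}=w\,a_ib_j+(1-w)\,c_id_j$ of two $3\times3$ independence models, where $w\in[0,1]$ and $a,b,c,d\in\Delta_2$. Lin \cite[\S5]{Lin} found the learning coefficients $5/2$ and $7/2$ at positive matrices of rank one and two. Let $q$ instead be the point mass at the cell $(0,0)$, which has rank one. Then $J_2(q)=\langle1-p_{00}\rangle$, and
$$
1-p_{00}\asymp w\,(a_1+a_2+b_1+b_2)+(1-w)(c_1+c_2+d_1+d_2).
$$
Integrating first over $a,b,c,d$ gives
$$
\mu\{1-p_{00}\le t\}\asymp\int_0^1\min\Big\{1,\frac tw\Big\}^4\min\Big\{1,\frac t{1-w}\Big\}^4dw\asymp t^5.
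$$
So $(\lambda,\theta)=(5,1)$, and $\lambda$ exceeds even the value $9/2$ used by the BIC. Since $|p-q|\asymp1-p_{00}$, the formula of Theorem \ref{thm:Lin} would give $5/2$ here. \qed
\end{example}

Our last model is a discrete relative of Watanabe's nonrenormalizable example \cite{W2}, with a higher order of contact and a boundary point. Let $\Omega=[0,\frac12]$ and
$$
p(\omega)=\tfrac14\big(1+\omega+\omega^2,\ 1-\omega+\omega^2,\ 2-2\omega^2\big),\qquad q=\big(\tfrac13,\tfrac13,\tfrac13\big).
$$
Since $p_1p_2p_3=(1-\omega^6)/32$, the optimal distribution $p(0)$ is unique. The excess Kullback-Leibler function is $K_0=-\frac13\log(1-\omega^6)$, with threshold $(\frac16,1)$.

\begin{prop}
\label{prop:Sharp}
For this model,
$$
(\lambda(\xi),\theta(\xi))=\left\{\begin{array}{ll}(1/2,1)&\mbox{ if }\xi_1<\xi_2,\\(3/10,1)&\mbox{ if }\xi_1>\xi_2,\end{array}\right.
$$
and each case has limiting probability $\frac12$. In the second case, no family of ideals containing $I(q+\sqrt t\,\xi)^3$ has threshold $(\lambda(\xi),\theta(\xi))$.
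\end{prop}
\begin{proof}
Put $\tau=\sqrt t$ and $v=\tau\xi$. Then
$$
\ell_v(\omega)-\ell_v(0)=\tfrac13\log(1-\omega^6)+\tau h(\omega),
$$
where $h$ is analytic on $\Omega$, with $h(0)=0$ and $h'(0)=\xi_1-\xi_2$. By Proposition \ref{prop:Asymp}(b), we need the length of the set $\{K_v\le R\tau^2\}$, which shrinks to the origin as $\tau\to0$.

If $\xi_1<\xi_2$, the maximizer is $0$ for small $\tau$, and $K_v\asymp\tau\omega+\omega^6$ near $0$. The length is comparable to $\tau=t^{1/2}$.

If $\xi_1>\xi_2$, substitute $\omega=\tau^{1/5}y$. The function $\tau^{-6/5}(\ell_v-\ell_v(0))$ is at most $Cy-y^6/3$, and it converges to $(\xi_1-\xi_2)y-y^6/3$ in $C^2$ on bounded intervals. This limit has a unique maximum, which is nondegenerate and lies at some $y>0$. So the set where the rescaled function is within $R\tau^{4/5}$ of its maximum has length comparable to $\tau^{2/5}$. In the variable $\omega$, the length is comparable to $\tau^{3/5}=t^{3/10}$. The two cases are equally likely by the symmetry of the Gaussian limit.

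Finally, $p_1-p_2=\omega/2$ implies $\|I\|\ge c\,|\omega-\hat\omega(v)|$. If $J\supset I^3$, then $\{\|J\|\le Rt\}$ has length $O(t^{1/3})$, which is $o(t^{3/10})$.
\end{proof}

Thus no single threshold attached to $q$ describes every misspecified model, and the fourth power in Theorem \ref{thm:Main} is the smallest that works.

\begin{thebibliography}{99}

\bibitem{BGZZ} S.~Basu, S.~Guo, R.~Zhang and P.~Zorin-Kranich: A stationary set method for estimating oscillatory integrals, {\tt arXiv:2103.08844}.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~S.~Lewis: Generic optimality conditions for semialgebraic convex programs, {\em Math. Oper. Res.} {\bf 36} (2011) 55--70.

\bibitem{CCRS} R.~Cluckers, G.~Comte, J.-P.~Rolin and T.~Servi: Mellin transforms of power-constructible functions, {\tt arXiv:2304.04538}.

\bibitem{CM} R.~Cluckers and D.~J.~Miller: Stability under integration of sums of products of real globally subanalytic functions and their logarithms, {\em Duke Math. J.} {\bf 156} (2011) 311--348.

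\bibitem{CLR} G.~Comte, J.-M.~Lion and J.-P.~Rolin: Nature log-analytique du volume des sous-analytiques, {\em Illinois J. Math.} {\bf 44} (2000) 884--888.

\bibitem{D} L.~van den Dries: {\em Tame Topology and O-minimal Structures}, Cambridge University Press, Cambridge, 1998.

\bibitem{DM} L.~van den Dries and C.~Miller: Geometric categories and o-minimal structures, {\em Duke Math. J.} {\bf 84} (1996) 497--540.

\bibitem{DS} L.~van den Dries and P.~Speissegger: O-minimal preparation theorems, in {\em Model Theory and Applications}, 87--116, Quad. Mat. {\bf 11}, Aracne, Rome, 2002.

\bibitem{DG} M.~Drton, E.~Gross, D.~Kosta, A.~Leykin, A.~McCormack, S.~Sullivant and D.~Windisch: Singular learning theory for factor analysis, {\tt arXiv:2511.15419}.

\bibitem{DMW} M.~Drton, A.~McCormack and D.~Windisch: Asymptotics for model selection in probabilistic principal component analysis, {\tt arXiv:2608.23513}.

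\bibitem{DP} M.~Drton and M.~Plummer: A Bayesian information criterion for singular models, {\em J. R. Statist. Soc.} B {\bf 79} (2017) 323--380.

\bibitem{Lin} S.~Lin: Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals, {\em J. Algebraic Statistics} {\bf 8} (2017) 22--55. Numbering follows {\tt arXiv:1003.5338}.

\bibitem{LR} J.-M.~Lion and J.-P.~Rolin: Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles, {\em Ann. Inst. Fourier} {\bf 47} (1997) 859--884.

\bibitem{NW} S.~Nagayasu and S.~Watanabe: Asymptotic behavior of free energy when optimal probability distribution is not unique, {\tt arXiv:2012.08338}.

\bibitem{P} A.~Parusi\'nski: Lipschitz stratification of subanalytic sets, {\em Ann. Sci. \'Ecole Norm. Sup.} {\bf 27} (1994) 661--696.

\bibitem{W} S.~Watanabe: {\em Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, Cambridge, 2009.

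\bibitem{W2} S.~Watanabe: Asymptotic learning curve and renormalizable condition in statistical learning theory, {\em J. Phys. Conf. Ser.} {\bf 233} (2010) 012014.

\end{thebibliography}
\end{document}
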